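\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\BR}{\mathbb R}
\newcommand{\MP}{\mathbb P}
\newcommand{\MQ}{\mathbb Q}
\newcommand{\ME}{\mathbb E}
\newcommand{\RR}{\mathbf R}
\newcommand{\CE}{\mathcal E}
\newcommand{\CH}{\mathcal H}
\newcommand{\CK}{\mathcal K}
\newcommand{\CT}{\mathcal T}
\newcommand{\CG}{\mathcal G}
\newcommand{\md}{\mathrm d}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\Oa}{\Omega}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
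\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title[TCI in Non-Convex Domains]{Transportation Cost Inequalities for Reflected Brownian Motion in Piecewise $C^1$ Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Talagrand's quadratic transportation inequality, on path space with the uniform norm, for normally reflected Brownian motion in a bounded Lipschitz domain whose boundary is sufficiently flat at small scales outside a set of codimension two. Neither convexity nor a curvature bound is assumed. The result covers Lipschitz polyhedra with re-entrant corners, $C^1$ domains, domains with a small Lipschitz constant, and sufficiently small Brownian hard disks in a box. The constant depends on the domain and on the time horizon. In place of the synchronous coupling, we use an induction on scales for a Poincar\'e inequality on path space.
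\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $\MP$ and $\MQ$ be Borel probability measures on a Polish space $(E,\mathsf d)$. Their quadratic Wasserstein distance and relative entropy are
$$
W_2(\MP,\MQ)=\inf_\pi\Bigl[\iint \mathsf d^2\,\md\pi\Bigr]^{1/2},\qquad
\CH(\MQ\mid\MP)=\int\log\frac{\md\MQ}{\md\MP}\,\md\MQ .
$$
Here $\pi$ runs over the couplings of the two measures, and the entropy is infinite unless $\MQ\ll\MP$.

\begin{defn}
We write $\MP\in T_2(C)$ if the {\it transportation cost-information (TCI) inequality} $W_2^2(\MP,\MQ)\le 2C\,\CH(\MQ\mid\MP)$ holds for all $\MQ$.
\end{defn}

Talagrand \cite{Talagrand} found this inequality for Gaussian measures. It passes to products with the same constant, and Gozlan \cite{Gozlan} showed that it is equivalent to Gaussian concentration of $\MP^{\otimes n}$, uniformly in $n$. The survey \cite{GL} describes the general theory. On path space, TCI inequalities were obtained for Wiener measure in \cite{FU04}, and for solutions of stochastic differential equations in \cite{DGW,Pal,Ustunel}, among many other papers.

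Our subject is reflected Brownian motion (RBM). Pal and Sarantsev \cite{PS} proved that the law on $[0,T]$ of a standard normally reflected Brownian motion in a convex domain is in $T_2(T)$, with no smoothness required of the boundary. They drive two processes by the same Brownian motion, and observe that reflection at a convex boundary cannot push them apart. For smooth boundaries, Wang \cite{Wang} showed that this value of the constant characterizes convexity. He also treated smooth non-convex boundaries, by a conformal change of metric that makes them convex. This approach was refined by Cheng, Thalmaier and Thompson \cite{CTT}. It requires a lower bound on the second fundamental form.

These results do not reach an L-shaped polygon, or a general $C^1$ domain. The couplings used in \cite{CTT,PS,Wang} also show that the law of the process is a Lipschitz function of its starting point, and at a re-entrant corner this conclusion is false. Indeed, near a planar corner of angle $\beta>\pi$, solutions of the Neumann heat equation contain the term $r^{\pi/\beta}\cos(\pi\theta/\beta)$, whose gradient is unbounded; see \cite{Grisvard} for such singularities.

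We show that the TCI inequality nevertheless holds in these domains. The proof makes no use of strong solutions, pathwise uniqueness or gradient estimates.

\subsection{Notation}
The dimension is $d\ge2$. The Euclidean norm is $|\cdot|$, and $B(z,r)$ is a closed ball. Spaces of continuous paths carry the norm $\|\om\|=\sup_t|\om(t)|$. Concatenation of paths is denoted by $\oplus$. For a measure $\mu$, we put $\mu[h]=\int h\,\md\mu$ and $\mu[h;S]=\int_Sh\,\md\mu$. A {\it cylinder function} is
\begin{equation}\label{eq:cyl}
F(\om)=f(\om(t_1),\ldots,\om(t_n)),
\end{equation}
where $f$ is $C^1$ with bounded partial gradients $\nabla_if\in\BR^d$.

\subsection{TCI inequalities in non-convex domains}
Let $M\ge1$. A bounded connected open set $D\subset\BR^d$ is an {\it $M$-Lipschitz domain} if there is $R_0>0$ with the following property. For each $z\in\overline D$ we have $D\cap B(z,R_0)=\Oa\cap B(z,R_0)$, where $\Oa$ is the open epigraph of an $M$-Lipschitz function in some orthonormal coordinates. A {\it Lipschitz domain} is an $M$-Lipschitz domain for some $M$.

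The RBM $X$ in $\overline D$ is the diffusion with Dirichlet form $\frac12\int_D|\nabla u|^2$ on $H^1(D)$. It can be started at every point of $\overline D$ and has a continuous transition density \cite{BH,FT}. Let $\MP_x^T$ be its law on $C([0,T],\BR^d)$ when $X(0)=x$.

We call a Lipschitz domain {\it piecewise $C^1$} if its boundary lies in a finite union of embedded $C^1$ hypersurfaces which are closed subsets of $\BR^d$ and are pairwise transversal. Every Lipschitz polyhedron is of this kind.

\begin{thm}\label{thm:examples}
Let $D$ be a bounded Lipschitz domain which satisfies one of the following.

(a) $D$ is piecewise $C^1$.

(b) Near each boundary point, $D$ is the epigraph of a function with Lipschitz constant at most $\delta_d$, where $\delta_d>0$ depends only on $d$. This includes all bounded $C^1$ domains.

(c) Near each boundary point, $D$ is the epigraph of a convex or of a concave function.

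Then for each $T>0$ there is $C=C(D,T)<\infty$ such that $\MP_x^T\in T_2(C)$ for all $x\in\overline D$.
\end{thm}

\begin{exm}[Hard disks]
Let $n$ Brownian particles move in a planar rectangle, with normal reflection at the walls and on the sets $\{|x_i-x_j|=\varepsilon\}$. When $n\varepsilon$ is small enough, the configuration space is a connected Lipschitz domain in $\BR^{2n}$, by \cite[Section 4]{DLM}. Any two constraints that meet have non-parallel normals, because they involve different sets of coordinates. So part (a) applies to this non-convex particle system.
\end{exm}

Theorem~\ref{thm:examples} is a consequence of a general criterion, which we now state. Fix $\delta>0$.

\begin{defn}
A ball $B(z,r)$ is {\it $\delta$-flat} if for each $\xi\in\pa D\cap B(z,r)$ and each $s\in(0,r]$ there is a unit vector $\nu$ such that, for $v\in B(\xi,s)$,
$$
(v-\xi)\cdot\nu>\delta s\ \Rightarrow\ v\in D,\qquad (v-\xi)\cdot\nu<-\delta s\ \Rightarrow\ v\notin\overline D .
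$$
Let $\Sigma_r$ be the set of $z\in\overline D$ for which $B(z,r)$ is not $\delta$-flat.
\end{defn}

This is flatness in the sense of Reifenberg. A ball contained in a $\delta$-flat ball is $\delta$-flat, and so is a ball that misses $\pa D$. The next condition says that the non-flat set has codimension two.

\begin{asmp}\label{asmp:main}
There is $L<\infty$ such that, for all $z\in\overline D$ and $0<s\le r\le1$, the set $\Sigma_s\cap B(z,r)$ can be covered by at most $L(r/s)^{d-2}$ balls of radius $s$.
\end{asmp}

\begin{thm}\label{thm:main}
There is $\delta=\delta(d,M)>0$ with the following property. Let $D$ be a bounded $M$-Lipschitz domain which satisfies Assumption~\ref{asmp:main} for this $\delta$, and let $T>0$. Then there is $C_P=C_P(D,T)<\infty$ such that
\begin{equation}\label{eq:poincare}
\Var_{\MP_x^T}(F)\le C_P\,\MP_x^T\Bigl[\Bigl(\sum_{i=1}^n|\nabla_if|\Bigr)^2\Bigr]
\end{equation}
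for all $x\in\overline D$ and all cylinder functions~\eqref{eq:cyl} with $t_i\le T$. Moreover, $\MP_x^T\in T_2(C)$ with $C=16C_P+2(\diam D)^2$.
\end{thm}

\begin{cor}\label{cor:conc}
In the setting of Theorem~\ref{thm:main}, let $X_1,\ldots,X_n$ be independent RBMs on $[0,T]$ with deterministic starting points. Let $Y$ be a function of $(X_1,\ldots,X_n)$ which is $1$-Lipschitz for the norm $(\sum_i\|\om_i\|^2)^{1/2}$. Then $\MP(Y\ge\ME Y+u)\le e^{-u^2/(2C)}$ for all $u>0$ and all $n$.
\end{cor}

\begin{rmk}
In contrast to \cite{PS}, our constant depends on $D$, and we make no claim about its dependence on $d$. We do not know whether Assumption~\ref{asmp:main} can be dropped.
\end{rmk}

Here is the plan of the proof. We introduce a scale-invariant local form of~\eqref{eq:poincare}, regularized so that its best constant $C_*$ is finite. We then prove $C_*\le A+C_*/2$, with $A$ independent of the regularization. To do so, we erase the path from its end in steps of size $\rho$, and replace the erased part by a path that avoids the boundary. The steps near the boundary are paid for with $C_*$.

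At a flat boundary this procedure is critical: it returns a constant multiple of $C_*$ for every $\rho$. The cost is charged to the gradient of $F$ near the last visit to the boundary. Our main device is to insert one artificial visit into the replacement path. This moves the cost to a time window at distance of order $\rho^2$ before the last visit. Different values of $\rho$ give disjoint windows, and averaging over $\rho$ produces the factor $1/2$. A second induction removes the corners, using their small capacity.

Some ingredients are borrowed. Erasing a path step by step is a form of the canonical path method \cite{DS}. Inductions on scales for spectral gaps are familiar from spin systems \cite{LY}. Truncated variation is due to {\L}ochowski \cite{Loch}. That a Poincar\'e inequality implies $T_2$ on a bounded space goes back to \cite{BGL}; we derive it through a transportation-variance inequality, as in \cite{Liu}.

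\section{Proofs}

\subsection{Preliminaries}\label{sec:prelim}
The letters $K$ and $c$ denote positive constants which depend only on $d$ and $M$, and may change from line to line. We fix
$$
H=21\sqrt{1+M^2},\qquad N=H+3,\qquad \ell=20NH^2,\qquad N'=2\ell,\qquad \Lambda=10N'.
$$
Let $\Oa$ be an $M$-Lipschitz epigraph with upward unit vector $e$. For $z\in\overline\Oa$, the function $s\mapsto\dist(z+se,\pa\Oa)$ is nondecreasing on $[0,\infty)$ and is at least $21s/H$. In particular,
\begin{equation}\label{eq:cone}
B(z+Hre,20r)\subset\Oa .
\end{equation}

Write $\MP_{t,z}$ for the law of the RBM started from $z$ at time $t$, and $p_t$ for its transition density. The {\it pinned measure} $\MP_{t,z}^{b,y}$ is $p_{b-t}(z,y)$ times the law of the bridge to $y$ at time $b$. Given a horizon $b$, we use $\RR_{t,z}$ for either $\MP_{t,z}$ or $\MP_{t,z}^{b,y}$, on paths over $[t,b]$. In both cases, at a stopping time $\tau$ bounded away from $b$, the measure $\RR_{t,z}$ factors into $\MP_{t,z}$ up to $\tau$ and $\RR_{\tau,X(\tau)}$ afterwards.

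On paths that avoid the boundary, these measures agree with their Brownian counterparts. On paths confined to the interior of a ball in which $D=\Oa$, they are the same for $D$ and for $\Oa$. We need three standard facts.

\smallskip
\noindent\textbf{(F1)} In $\Oa$, we have $p_t(z,v)\le Kt^{-d/2}\exp(-|z-v|^2/(Kt))$.

\smallskip
\noindent\textbf{(F2)} Let $\psi:[0,t]\to\overline\Oa$ have Lipschitz constant at most $\kappa/r$, where $t\le\kappa r^2$. The RBM started at $\psi(0)$ stays within $r/4$ of $\psi$ with probability at least $c(d,M,\kappa)>0$. By localization, the same holds in $D$ for small $r$.

\smallskip
\noindent\textbf{(F3)} Let $\CK$ be a closed convex set of paths on $[t,b]$, all lying in the open domain. For a cylinder function $F$,
$$
\inf_{m\in\BR}\RR_{t,z}[(F-m)^2;\CK]\le(b-t)\,\RR_{t,z}\Bigl[\Bigl(\sum_i|\nabla_if|\Bigr)^2;\CK\Bigr].
$$

For (F1) and (F2), flatten the boundary and reflect evenly. This represents the RBM as a Lipschitz image of a diffusion in $\BR^d$ in divergence form, with ellipticity depending only on $M$. Then (F1) is Aronson's bound, and (F2) follows by chaining the lower bound for the kernel killed outside a ball; see \cite{FS,Stroock}. Fact (F3) is the Brascamp--Lieb inequality for a Gaussian measure restricted to a convex set; see \cite{BL} and \cite[Theorem 6.4]{FU00}. Indeed, the Cameron--Martin norm of the gradient of $F$ is at most $\sqrt{b-t}\sum_i|\nabla_if|$.

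A random path starting at $(t,z)$ is {\it $A$-dominated} if its law is at most $A$ times the law under $\MP_{t,z}$ of $X$ run up to some stopping time. Under concatenation the constants multiply, by the strong Markov property.

The {\it lift at scale $r$} from $(t,z)$ is $X$ on $[t,t+r^2]$, conditioned to stay within $r/4$ of the linear path from $z$ to $z+Hre$. A {\it rest} after this lift is $X$ conditioned to stay in $B(z+Hre,r/2)$ for a prescribed time of at most $r^2$. Both are $K$-dominated, by (F2).

The {\it truncated variation} of a continuous path on an interval $I$ is
$$
V_r(\om)=V_r(I)=\sup\sum_j\bigl(|\om(s_{j+1})-\om(s_j)|-r\bigr)^+,
$$
where the supremum is over finite increasing sequences in $I$. It is convex and lower semicontinuous in $\om$, nonincreasing in $r$, and continuous in the endpoints of $I$. The diameter of the path is at most $V_r+r$. If $\om$ stays within $r/2$ of a curve, then $V_r(\om)$ is at most the length of that curve. Finally,
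\begin{equation}\label{eq:concat}
V_r(\om)+V_r(\om')\le V_r(\om\oplus\om')\le V_r(\om)+V_r(\om')+r .
\end{equation}

We cut a path into {\it $r$-steps} as follows. Let $\tau_0$ be its initial time. Let $\tau_{k+1}$ be the smaller of $\tau_k+r^2$ and the first time $s$ with $V_r([\tau_k,s])=r$. A step has diameter at most $2r$. By~\eqref{eq:concat},
\begin{equation}\label{eq:count}
\#\{k:\tau_k\in I\}\le1+V_r(I)/r+|I|/r^2 .
\end{equation}
By (F2), a step of $X$ lasts the full time $r^2$ with conditional probability at least $c$. Hence the expected number of steps in an interval $I$ is at most $K(1+|I|/r^2)$. We sum over steps with the following inequality of Hardy type.

\begin{lemma}\label{lem:hardy}
Let $(\CG_k)$ be a filtration, let $B_k\in\CG_k$, and let $\Delta_k$ be $\CG_{k+1}$-measurable. Suppose that $\ME[\sum_{j\ge k}1_{B_j}\mid\CG_k]\le n$ for all $k$, where $n\ge1$. Then
$$
\ME\Bigl(\sum_k\Delta_k1_{B_k}\Bigr)^2\le10\,n\sum_k\ME[\Delta_k^2;B_k].
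$$
\end{lemma}

\begin{proof}
Put $S_k=\sum_{j>k}1_{B_j}$. Since $S_k^2\le2\sum_{j>k}1_{B_j}\sum_{i\ge j}1_{B_i}$, we have $\ME[(n+S_k)^2\mid\CG_{k+1}]\le5n^2$. The indices $k$ for which $B_k$ occurs have distinct values of $S_k$, so $\sum_k1_{B_k}(n+S_k)^{-2}\le2/n$. Apply the Cauchy--Schwarz inequality with the weights $(n+S_k)^2$.
\end{proof}

\subsection{The local inequality}
Fix $\alpha\in(0,1]$. Until Subsection~\ref{sec:end}, cylinder functions are normalized by $|\nabla_if|\le1$ for all $i$. For a set $I$ of times, put
$$
G_I=\sum_{i:\,t_i\in I}\bigl(|\nabla_if|+\alpha\bigr),
$$
and let $G$ be the sum over all $i$. If an initial piece $\ga$ ending at $(t,z)$ is given, then $F$ and $G_I$ under $\RR_{t,z}$ are evaluated at $\ga\oplus\om$.

A {\it block of scale $r$} at $(t,z)$ consists of the interval $J=(t,t+3r^2)$ and a {\it center} $w$, such that $|w-z|\le Hr$ and $B(w,20r)\subset D$. With it we associate the set
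$$
U=\bigl\{u:[t,t+2r^2]\to\overline D\ :\ u(t)=z,\ V_r(u)\le Nr,\ u(t+2r^2)\in B(w,5r)\bigr\}
$$
and the squared seminorm $\Var(h;U)=\inf_{m\in\BR}\MP_{t,z}[(h-m)^2;U]$.

Let $u\in U$ and $y\in B(w,r)$. The {\it connector} to $y$ is the Brownian bridge on $[t+2r^2,t+3r^2]$ from the end of $u$ to $y$, conditioned to stay within $r/2$ of the linear path. The conditioning event has pinned measure at least $cr^{-d}$, and the connector has $V_r\le6r$. If $y$ is chosen uniformly in $B(w,r/4)$, we speak of the {\it random connector}. It is $K$-dominated.

Let $\overline F(u)$ be the mean of $F$ over the connector to $y$. Define $C(z,r)$ as the smallest constant such that
\begin{equation}\label{eq:local}
\Var(\overline F;U)\le C(z,r)\,r^{d+2}\,\MP_{t,z}^{t+3r^2,y}\bigl[G_J^2;\,V_r(J)\le N'r\bigr]
\end{equation}
for all $t,w,y$ and all normalized cylinder functions with times in $J$. This definition is invariant under Brownian scaling.

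\begin{lemma}\label{lem:apriori}
We always have $C(z,r)\le K\alpha^{-2}$. If $B(z,(N'+1)r)\subset D$, then $C(z,r)\le K$.
\end{lemma}

\begin{proof}
Let $\CK$ be the convex set of paths from $z$ with $V_r(J)\le N'r$. It contains every $u\in U$ followed by a connector. By Jensen's inequality,
$$
\MP_{t,z}[(\overline F-m)^2;U]\le Kr^d\,\MP_{t,z}^{t+3r^2,y}[(F-m)^2;\CK].
$$
If $F$ involves $n$ times, its oscillation on $\CK$ is at most $Krn$, while $G_J\ge\alpha n$. This gives the first bound. The second follows from (F3).
\end{proof}

Our aim is to bound $C(z,r)$ independently of $\alpha$. We use~\eqref{eq:local} in the following form.

\begin{lemma}\label{lem:tail}
Let $\ga$ end at $(t,z)$, and take a block of scale $r$ there. For $y\in B(w,r/4)$, let $\pi_y\le p^{-1}\RR_{t+3r^2,y}$ be a probability measure carried by a set $S$ of paths. For $u\in U$, let $\Psi(u)$ be the mean of $F$ when $\ga\oplus u$ is continued by the random connector and then by a tail with law $\pi_y$. Then
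$$
\Var(\Psi;U)\le K\,C(z,r)\,\frac{r^2}{p}\,\RR_{t,z}\bigl[G_J^2;\ V_r(J)\le N'r,\ \om|_{[t+3r^2,b]}\in S\bigr].
$$
\end{lemma}

\begin{proof}
Freeze $y$ and the tail, and apply~\eqref{eq:local}. Average over both, using the convexity of $\Var(\cdot\,;U)$. The density of $y$ is $Kr^{-d}$, and $\int\MP_{t,z}^{t+3r^2,y}\otimes\RR_{t+3r^2,y}\,\md y=\RR_{t,z}$.
\end{proof}

\subsection{Erasing a path}\label{sec:erase}
We next show that the local inequality at a single scale $\eta$ controls long paths, with a large constant. Fix a time $a$ with $a+3\eta^2<b$, and a closed set $Z\subset\overline D$. Let $z^+=z+H\eta e$ be the target of the lift at scale $\eta$ from $z$. In this subsection $e$ may depend on $z$, provided that $|e|\le1$ and the segment $[z,z^+]$ lies in $\overline D$.

A family of {\it guides} is a family of uniformly Lipschitz curves $\psi_z:[0,b]\to\BR^d$, $z\in Z$, of length at most $\ell$, such that
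$$
\psi_z=z^+\ \text{on }[0,a+3\eta^2],\qquad B(\psi_z(s),20\eta)\subset D\ \text{for all }s,\qquad \|\psi_z-\psi_{z'}\|\le\tfrac32|z-z'|.
$$
In the pinned case we also require $\psi_z(b)=y$. The {\it tube} of $z$ is the set of paths that stay within $\eta/2$ of $\psi_z$.

In this subsection, $A$ denotes finite constants depending on $d,M,\eta,a,b$ and the Lipschitz bound of the guides. Starting from $B(z^+,\eta/4)$ at a time at most $a+3\eta^2$, the tube has $\RR$-measure at least $1/A$, by the Cameron--Martin formula.

Let $\ga$ end at $(t,z)$, with $t\le a$ and $z\in Z$. Continue it by the lift at scale $\eta$, and then by $\RR$ conditioned on the tube of $z$. We denote the resulting mean of $F$ by $\Theta(\ga)$. Also, let $\CT_{t,z}$ be the set of paths on $[t,b]$ which stay within $3N'\eta$ of $\psi_z$ and have $V_\eta\le\ell+3N'\eta$.

\begin{lemma}\label{lem:erase}
Let $\ga$ end at $(t,z)$. Let $\zeta\in[t,a]$ be a stopping time such that $X\in Z$ on $[t,\zeta]$, and $C(X(s),\eta)\le C_0$ for $t\le s<\zeta$. Then
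$$
\MP_{t,z}\bigl[(\Theta(\ga\oplus X_{[t,\zeta]})-\Theta(\ga))^2\bigr]\le A(1+C_0)\,\RR_{t,z}[G^2;S].
$$
Here $S$ is the set of paths $\om$ such that $\om|_{[\tau_k,b]}\in\CT_{\tau_k,\om(\tau_k)}$ for some $\eta$-step time $\tau_k<\zeta$.
\end{lemma}

\begin{proof}
\textbf{One step.} Suppose that $C(z,\eta)\le C_0$. Take the block of scale $\eta$ at $(t,z)$ with center $z^+$. Apply Lemma~\ref{lem:tail}, with tails given by $\RR$ conditioned on the tube of $z$. We get
$$
\Var(\Psi;U)\le AC_0\,\RR_{t,z}[G^2;\CT_{t,z}].
$$
Let $\CK$ be the convex set of paths on $[t+2\eta^2,b]$ which stay within $10\eta$ of $\psi_z$ and have $V_\eta\le\ell+7\eta$. Then $U\oplus\CK\subset\CT_{t,z}$.

Fix $u\in U$, and let $\RR$ start from the end of $u$. Then $\RR(\CK)\le A$, and the continuation which defines $\Psi(u)$ has law at most $A\RR|_\CK$. So (F3) and Jensen's inequality give $\RR[(F-\Psi(u))^2;\CK]\le A\RR[G^2;\CK]$. Integrating over $u$, we find a number $m$ with
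\begin{equation}\label{eq:joint}
\RR_{t,z}[(F-m)^2;U\oplus\CK]\le A(1+C_0)\,\RR_{t,z}[G^2;\CT_{t,z}].
\end{equation}

Now let $\sigma$ be the first $\eta$-step, possibly stopped early, ending at a point $z'\in Z$ by time $a$. Follow it by the lift and the tube of $z'$. The resulting path has law at most $A\RR_{t,z}$. We claim that it lies in $U\oplus\CK$. Indeed, the lift is over by time $t+2\eta^2$, and up to that time $V_\eta\le(H+2)\eta$. From then on the path is within $\eta/2$ of $\psi_{z'}$, and $\|\psi_z-\psi_{z'}\|\le3\eta$. The same is true when $\sigma$ is trivial. Hence~\eqref{eq:joint} and Jensen's inequality give
\begin{equation}\label{eq:onestep}
\MP_{t,z}[(\Theta(\ga\oplus\sigma)-\Theta(\ga))^2]\le A(1+C_0)\,\RR_{t,z}[G^2;\CT_{t,z}].
\end{equation}

\textbf{Summation.} Write the difference in the lemma as the sum of the increments of $\Theta$ over $[\tau_k,\tau_{k+1}\wedge\zeta]$. Apply Lemma~\ref{lem:hardy} with $B_k=\{\tau_k<\zeta\}$ and $n=A$, and then~\eqref{eq:onestep} conditionally on the path up to $\tau_k$. This bounds the left-hand side by
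$$
A(1+C_0)\,\RR_{t,z}\bigl[G^2\cdot\#\{k:\tau_k<\zeta,\ \om|_{[\tau_k,b]}\in\CT_{\tau_k,\om(\tau_k)}\}\bigr].
$$
The count vanishes outside $S$. On $S$ it is at most $A$, by~\eqref{eq:count} applied from the first such $\tau_k$.
\end{proof}

\subsection{From small blocks to a large block}\label{sec:scheme}
Put $r_0=\min(R_0,1)/(10\Lambda)$, and consider a block of scale at most $r_0$. Rescale and shift time so that it has scale $1$ and starts at $(0,x)$. Let $w$ be its center and $y$ the endpoint in~\eqref{eq:local}. In $B(x,10\Lambda)$ the domain coincides with an epigraph $\Oa$, and we work with the RBM in $\Oa$. Take $b=3$, $\RR_{t,z}=\MP_{t,z}^{3,y}$, and abbreviate $\MP=\MP_{0,x}$, $\RR=\RR_{0,x}$.

We use three auxiliary scales, which satisfy
$$
\rho\le\rho_0:=1/(10\Lambda),\qquad \la\le\rho,\qquad \eta\le\la/(4\Lambda).
$$
Let $a=5/2$ and $Z=\overline\Oa\cap B(x,8NH)$. The guide $\psi_z$ stays at $z^+$ until time $2.7$. It then moves linearly through the points $z^++9NH^2e$, $y+9NH^2e$, $y$, reaching them at times $2.8$, $2.9$, $3$. Its length is at most $19NH^2$, and the conditions of Subsection~\ref{sec:erase} hold. This defines $\Theta$.

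Suppose that we are given numbers $C_*,C_0,p(\la),p(\rho)>0$ and a relatively open set $O\subset\overline\Oa$ with the following properties.

\smallskip
\noindent\textbf{(H1)} $C(z,s)\le C_*$ for $z\in Z$ and $s\in\{\la,\rho\}$.

\smallskip
\noindent\textbf{(H2)} $C(z,\eta)\le C_0$ for $z\in O\cap Z$, and $O$ contains all points of $\Oa$ at distance at least $\la/2$ from $\pa\Oa$.

\smallskip
\noindent\textbf{(H3)} Let $s\in\{\la,\rho\}$, $t\le9/4$, and $v\in\Oa\cap B(x,N+3)$ with $\dist(v,\pa\Oa)\ge19s$. There is a curve from $v$ to $w$ on $[t,5/2]$, of length at most $5NH$, such that $X$ stays in $O$ and within $1/2$ of this curve with $\MP_{t,v}$-probability at least $p(s)$.

\smallskip
From here to the end of Subsection~\ref{sec:corner}, $A$ and $q$ denote finite constants that may increase from line to line. They depend only on $d,M,\rho,\la,\eta,C_0,p(\la),p(\rho)$. In particular, they do not depend on $C_*$, $\alpha$, $F$ or the block. The constants $K,c$ still depend only on $d,M$.

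\smallskip
\textbf{A convention.} Each time we apply (F3), Lemma~\ref{lem:tail} or Lemma~\ref{lem:erase} below, the right-hand side involves only paths on $[0,3]$ which consist of one piece with $V_1\le7NH$ and one with $V_1\le\ell$. Such paths have $V_1\le N'$. We may therefore multiply $G$ and all $G_I$ by the indicator of $\{V_1([0,3])\le N'\}$, and we do so without changing notation. The right-hand side of~\eqref{eq:local} is then $C(x,1)\RR[G^2]$.

\smallskip
For $\ga$ ending at $(t,z)$, put
$$
\CE(\ga)=\RR_{t,z}[G^2;\,V_\rho([t,3])\le q].
$$
If $\om$ is $A$-dominated, ends by time $5/2$ and has $V_\rho(\om)\le q$, then~\eqref{eq:concat} and the Markov property give
\begin{equation}\label{eq:tower}
\ME\,\CE(\ga\oplus\om)\le A\,\CE(\ga),
\end{equation}
with a larger $q$ on the right. Call such an $\om$ {\it admissible} if, in addition, it stays in $O$ and has $V_1(\om)<6NH$.

\begin{lemma}\label{lem:compare}
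(a) If $V_1(\ga)\le N+2$ and $\om$ is admissible, then $\ME(\Theta(\ga\oplus\om)-\Theta(\ga))^2\le A\CE(\ga)$.

(b) Let $\ga$ end at $(t,z)$, with $t\in\{2,5/2\}$, $z\in B(w,5)$ and $V_1(\ga)\le7NH$. Let $\pi\le A\RR_{t,z}$ be a probability measure on paths within $1/2$ of the linear path to $y$. Then $(\pi[F]-\Theta(\ga))^2\le A\RR_{t,z}[G^2]$. If $V_\rho\le q$ holds $\pi$-almost surely, the bound improves to $A\CE(\ga)$.
\end{lemma}

\begin{proof}
(a) Let $\zeta$ be the first of the following times: the stopping time at which $\om$ ends, time $5/2$, the exit from $O$, the time when $V_1$ reaches $6NH$, and the time when $V_\rho$ reaches $q+1$. Up to $\zeta$, the path $\ga\oplus X$ has $V_1\le7NH$ and stays in $Z$. Apply Lemma~\ref{lem:erase}. Paths in $\CT_{s,v}$ have $V_1\le\ell$, because $3N'\eta\le1/2$. They also have $V_\rho\le\ell+1$. So $V_\rho$ is bounded on $S$, which proves the claim.

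(b) Let $\CK$ be the convex set of paths in the half-cylinder $B(w,10)+\BR_+e\subset\Oa$ with $V_1\le\ell$. Both $\pi$ and the continuation which defines $\Theta(\ga)$ are at most $A\RR_{t,z}|_\CK$. Apply (F3) and Jensen's inequality. For the last assertion, add to $\CK$ the convex constraint $V_\rho\le\max(q,\ell)$.
\end{proof}

\textbf{Escapes.} Start from the event in (H3). Require also that the path stay within $1/2$ of the linear path to $y$ on $[5/2,3]$. The resulting event has $\RR_{t,v}$-measure at least $cp(s)$.

This remains true if we further require $V_\rho([t,3])\le q$, with $q$ large. Indeed, $V_\rho([t,5/2])$ is at most $2\rho$ times the number of $\rho$-steps, whose mean is bounded uniformly in $(t,v)$. On $[5/2,3]$ we are dealing with a Brownian bridge between points at bounded distance. We call $\RR_{t,v}$ conditioned on this last event the {\it escape at scale $s$}. Its law is at most $Kp(s)^{-1}\RR_{t,v}$.

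\smallskip
Let $\zeta_0$ be the smaller of $2$ and the first time at which $V_1([0,\cdot])=N+1$. Let $\tau_k$ be the $\rho$-step times, and put $\ga_k=X_{[0,\tau_k\wedge\zeta_0]}$. By a {\it past} we mean one of the paths $\ga_k$, possibly followed by a piece of duration at most $5\rho^2$ and diameter at most $1/2$. A past has $V_1\le N+2$, even after a further extension of diameter at most $1/2$.

For a past $\ga$ ending at $(t,z)$ and $s\in\{\la,\rho\}$, take the block of scale $s$ at $(t,z)$ with center $z+Hse$. Denote its interval and its set of paths by $J_s$ and $U_s$, and put
$$
\mathcal V_s(\ga)=\Var\bigl(\Theta(\ga\oplus\cdot\,);U_s\bigr).
$$

\begin{lemma}\label{lem:basic}
For such $\ga$ and $s$,
$$
\mathcal V_s(\ga)\le KC_*\frac{s^2}{p(s)}\,\RR_{t,z}\bigl[G_{J_s}^2;\,V_s(J_s)\le N's\bigr]+A\CE(\ga).
$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tail} with the escapes at scale $s$ as tails, and call the resulting function $\Psi_s$. Then $\Var(\Psi_s;U_s)$ is bounded by the first term. The random connector, followed by the escape up to time $5/2$, is admissible. The two parts of Lemma~\ref{lem:compare}, together with~\eqref{eq:tower}, give
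\begin{equation}\label{eq:escape}
(\Psi_s(u)-\Theta(\ga\oplus u))^2\le A\CE(\ga\oplus u),\qquad u\in U_s.
\end{equation}
Integrate over $U_s$ and use~\eqref{eq:tower} again.
\end{proof}

The next lemma reduces the large block to the steps near the boundary. Put
$$
B_k=\{\tau_k<\zeta_0,\ \dist(X(\tau_k),\pa\Oa)\le(N+2)\rho\}.
$$
Note first that, by the Markov property and~\eqref{eq:count},
\begin{equation}\label{eq:sumE}
\sum_k\MP[\CE(\ga_k);\tau_k<\zeta_0]
=\RR\bigl[G^2\cdot\#\{k:\tau_k<\zeta_0,\ V_\rho([\tau_k,3])\le q\}\bigr]\le A\RR[G^2].
\end{equation}

\begin{lemma}\label{lem:master}
For the block of scale $1$,
$$
\Var(\overline F;U)\le A\RR[G^2]+\frac K\rho\sum_k\MP[\mathcal V_\rho(\ga_k);B_k].
$$
\end{lemma}

\begin{proof}
Let $\Phi(\ga)$ be the mean of $\Theta$ when $\ga$ is continued by the lift at scale $\rho$. Put $\Delta_k=\Phi(\ga_{k+1})-\Phi(\ga_k)$. On $U$ we have $\zeta_0=2$, so
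$$
\overline F-\Phi(\ga_0)=\bigl(\overline F-\Phi(X_{[0,2]})\bigr)+\sum_k\Delta_k .
$$
The number $\Phi(\ga_0)$ is deterministic. A lift from $B(w,5)$ is admissible, so Lemma~\ref{lem:compare} gives $\MP[(\overline F-\Phi(X_{[0,2]}))^2;U]\le A\RR[G^2]$.

Condition on $\ga_k$, with $\tau_k<\zeta_0$. Consider two continuations up to time $\tau_k+2\rho^2$. The first is a lift and a rest. The second is the next step, stopped at $\zeta_0$, followed by a lift and a rest. Both are $K$-dominated and lie in $U_\rho$. The rests are admissible, so removing them changes $\Theta$ by at most $A\CE(\ga_k)$ in mean square. By Jensen's inequality,
\begin{equation}\label{eq:delta}
\ME[\Delta_k^2\mid\ga_k]\le K\mathcal V_\rho(\ga_k)+A\CE(\ga_k).
\end{equation}

If $B_k$ fails, all paths in $U_\rho$ stay at distance at least $\rho$ from $\pa\Oa$. Then Lemma~\ref{lem:compare}(a) gives $\mathcal V_\rho(\ga_k)\le A\CE(\ga_k)$. By Lemma~\ref{lem:hardy} with $n=K\rho^{-2}$ and~\eqref{eq:sumE}, these steps contribute at most $A\RR[G^2]$.

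On $B_k$, with conditional probability at least $c$, the $\rho$-step spends time $\rho^2$ within $(N+3)\rho$ of $\pa\Oa$. This layer has vertical thickness at most $K\rho$. By (F1), from any starting point, the expected time spent in it up to time $3$ is at most $\int_0^3K\rho t^{-1/2}\,\md t\le K\rho$. So Lemma~\ref{lem:hardy} applies to the events $B_k$ with $n=K/\rho$. Now use~\eqref{eq:delta} and~\eqref{eq:sumE}.
\end{proof}

We need one more counting observation. Continue the $\rho$-steps to time $3$, and set $\tau_k=3$ afterwards. Put $k_0=3N'+7$, rounded up to an integer, and $I_k=(\tau_k,\tau_{k+k_0})$. By~\eqref{eq:count}, an open interval with left endpoint $\tau_k$, length at most $6\rho^2$ and $V_\rho\le3N'\rho$ is contained in $I_k$. Each time belongs to at most $k_0$ of the intervals $I_k$. Hence, for any set $W$ of times, possibly depending on the path,
\begin{equation}\label{eq:overlap}
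\sum_kG_{I_k\cap W}^2\le G_W\sum_kG_{I_k\cap W}\le k_0\,G_W^2 .
\end{equation}

\subsection{Flat boundaries}

\begin{prop}\label{prop:flat}
There are $\delta>0$ and $C_1<\infty$, depending only on $d$ and $M$, such that $C(z,r)\le C_1$ whenever $r\le r_0$ and $B(z,\Lambda r)$ is $\delta$-flat.
\end{prop}

\begin{proof}
The value of $\delta$ is chosen at the end. Let $C_*$ be the supremum of $C(z,r)$ over the pairs in the statement. It is finite by Lemma~\ref{lem:apriori}. Normalize one such block as in Subsection~\ref{sec:scheme}. Then (H1) holds, since $B(z,\Lambda s)\subset B(x,\Lambda)$ for $z\in Z$ and $s\le\rho$.

By Lemma~\ref{lem:apriori}, we may assume that there is $\xi\in\pa\Oa\cap B(x,N'+1)$. Take the vector $\nu$ given by flatness at $\xi$ and scale $\Lambda$, and call $h(v)=(v-\xi)\cdot\nu$ the {\it height} of $v$. Consider scales with
\begin{equation}\label{eq:scales}
100\,\delta\Lambda\le\la\le\rho/2,\qquad \eta=\la/(4\Lambda).
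\end{equation}
On $\overline\Oa\cap B(x,N')$, the height and the distance to $\pa\Oa$ then differ by at most $\la/100$. Take $O=\{v\in\Oa:\dist(v,\pa\Oa)>\Lambda\eta\}$. By Lemma~\ref{lem:apriori}, (H2) holds with $C_0=K$.

We check (H3) with $p(s)=cs$. Use the linear path from $v$ to $w$, whose height is at least $18s$. It suffices that the deviation of a Brownian motion from this path have norm at most $1/2$ and $\nu$-component at least $-s$. The drift is bounded, so by the Cameron--Martin formula we may ignore it at the cost of a factor $c$. The $\nu$-component stays in $(-s,1/4)$ up to time $3$ with probability at least $cs$. The other components are independent of it, and their norm stays below $1/4$ with probability at least $c$.

\smallskip
\textbf{Step 1: a tail with an artificial visit.} Fix $\ga=\ga_k$ on $B_k$, ending at $(t,z)$. Let $y'\in B(z+H\rho e,\rho/4)$. Its height is between $19\rho$ and $2N\rho$. We build a tail from $(t+3\rho^2,y')$ in three stages.

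(i) Consider the curve that stays at $y'$ until time $t+4\rho^2$, and then moves in the direction $-\nu$ at speed $3N/\rho$. Run $X$ until the first time $t_*$ at which its height is $\la$, conditioned to stay within $\rho/4$ of this curve. Until then $X$ is a Brownian motion. So this piece is $K$-dominated, has $V_\rho\le3N\rho$, and is admissible. Moreover, $t+4\rho^2\le t_*\le t+5\rho^2$. Put $z_*=X(t_*)$.

(ii) From $z_*$, run $X$ until it hits $\pa\Oa$, conditioned to stay within $\la/4$ of the path that moves in the direction $-\nu$ at speed $2/\la$. The hit occurs within time $\la^2$, at a point of $B(z_*,3\la)$. Continue with a lift at scale $\la$ and a rest, up to time $t_*+2\la^2$. Call this piece $u_1$. It is $K$-dominated, and $V_\la(u_1)\le(H+3)\la$. Thus it belongs to the set $U_\la$ of the block at $(t_*,z_*)$.

(iii) Finish with the random connector of that block, and the escape at scale $\la$.

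The law of this tail is at most $K\la^{-1}\RR_{t+3\rho^2,y'}$. For a path on $[0,3]$, let $g$ be the time of its last visit to $\pa\Oa$, with $g=0$ if there is none. Put
$$
W_\rho=(g-6\rho^2,\ g-\rho^2).
$$
Stage (ii) visits the boundary and stage (iii) does not. So every path with this tail has $t+4\rho^2\le g\le t+6\rho^2$, and therefore $J_\rho\subset W_\rho$. Let $\Psi$ be the function on $U_\rho$ defined by these tails. Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:window}
\Var(\Psi;U_\rho)\le KC_*\frac{\rho^2}{\la}\,\RR_{t,z}\bigl[G_{I_k\cap W_\rho}^2\bigr].
\end{equation}

\textbf{Step 2: the cost of the visit.} Fix $u\in U_\rho$. Let $\ga_*$ be the past formed by $\ga\oplus u$, the random connector, and stage (i). Let $u_0$ be a lift at scale $\la$ from $(t_*,z_*)$, followed by a rest up to time $t_*+2\la^2$. It is $K$-dominated and lies in $U_\la$. It stays at distance at least $\la/2$ from $\pa\Oa$, since this distance does not decrease in the direction $e$. We have the three bounds
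\begin{align*}
\bigl(\Psi(u)-\ME\,\Theta(\ga_*\oplus u_1)\bigr)^2&\le A\CE(\ga\oplus u),\\
\bigl(\ME\,\Theta(\ga_*\oplus u_1)-\ME\,\Theta(\ga_*\oplus u_0)\bigr)^2&\le K\,\ME\,\mathcal V_\la(\ga_*),\\
\bigl(\ME\,\Theta(\ga_*\oplus u_0)-\Theta(\ga\oplus u)\bigr)^2&\le A\CE(\ga\oplus u).
\end{align*}
The first follows from~\eqref{eq:escape} at scale $\la$ and~\eqref{eq:tower}. The second holds because, given $\ga_*$, both $u_0$ and $u_1$ are $K$-dominated and lie in $U_\la$. The third is Lemma~\ref{lem:compare}(a).

Bound $\mathcal V_\la(\ga_*)$ by Lemma~\ref{lem:basic}, noting that $\la^2/p(\la)\le K\la$. On the event in that lemma, the interval $(t,t_*+3\la^2)$ has length at most $6\rho^2$ and $V_\rho\le(4N+N'+9)\rho$. Hence $J_\la\subset I_k$. The path from the end of $u$ to time $t_*$ is $K$-dominated. Integrating over $u$, we obtain
$$
\MP_{t,z}\bigl[(\Psi-\Theta(\ga\oplus\cdot\,))^2;U_\rho\bigr]\le KC_*\la\,\RR_{t,z}[G_{I_k}^2]+A\CE(\ga).
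$$
Together with~\eqref{eq:window}, this yields, on $B_k$,
$$
\mathcal V_\rho(\ga_k)\le KC_*\,\RR_{t,z}\Bigl[\la\,G_{I_k}^2+\frac{\rho^2}{\la}\,G_{I_k\cap W_\rho}^2\Bigr]+A\CE(\ga_k).
$$

\textbf{Step 3: averaging over scales.} Insert the last bound into Lemma~\ref{lem:master}. By the Markov property, \eqref{eq:sumE} and~\eqref{eq:overlap},
\begin{equation}\label{eq:flat}
\Var(\overline F;U)\le A\RR[G^2]+K_0C_*\Bigl(\frac\la\rho\,\RR[G^2]+\frac\rho\la\,\RR[G_{W_\rho}^2]\Bigr).
\end{equation}
Here $K_0\ge1$ depends only on $d$ and $M$.

Let $j_0=\lceil16K_0^2\rceil$. For $1\le j\le j_0$, put $\rho_j=3^{-j}\rho_0$ and $\la_j=\rho_j/(4K_0)$. Choose $\delta=\la_{j_0}/(100\Lambda)$, so that~\eqref{eq:scales} holds for each of these pairs. For every path, the windows $W_{\rho_j}$ are disjoint, since $6\rho_{j+1}^2<\rho_j^2$. Therefore $\sum_jG_{W_{\rho_j}}^2\le G^2$. Averaging~\eqref{eq:flat} over $j$ gives
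$$
\Var(\overline F;U)\le\Bigl(A+\frac{C_*}4+\frac{4K_0^2}{j_0}C_*\Bigr)\RR[G^2]\le\Bigl(A+\frac{C_*}2\Bigr)\RR[G^2],
$$
where $A$ now depends only on $d$ and $M$. Taking the supremum over blocks, we get $C_*\le A+C_*/2$. Since $C_*$ is finite, $C_*\le2A$.
\end{proof}

\subsection{Corners}\label{sec:corner}

\begin{prop}\label{prop:corner}
Let Assumption~\ref{asmp:main} hold with the $\delta$ of Proposition~\ref{prop:flat}. There is $C_2=C_2(d,M,L)<\infty$ such that $C(z,r)\le C_2$ for all $z\in\overline D$ and $r\le r_0$.
\end{prop}

\begin{proof}
Let $C_*<\infty$ be the supremum of these constants. Normalize a block as in Subsection~\ref{sec:scheme}, and take $\la=\rho$. Let $\Gamma$ be the closure of $\Sigma_{\Lambda\eta}\cap B(x,\Lambda)$ in the rescaled domain, and put $O=\overline\Oa\setminus\Gamma$. The set $\Gamma$ lies within $\Lambda\eta$ of $\pa\Oa$. So (H1) holds, and (H2) holds with $C_0=C_1$ by Proposition~\ref{prop:flat}.

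We claim that (H3) holds with $p(\rho)=c$, provided that $\eta$ is small in terms of $d,M,L,\rho$. Use the polygon with vertices $v$, $v+2NHe$, $w+2NHe$, $w$. Since $|v-w|\le2N$, it lies in $\Oa$ and has length at most $5NH$. By (F2), $X$ follows it within $1/2$ with probability at least $c$. It remains to show that the probability of hitting $\Gamma$ within time $3$ is small, uniformly in $v$ and in the block.

We may assume that $\Gamma$ is nonempty. The sets $\Sigma_s$ increase with $s$. By Assumption~\ref{asmp:main}, the $s$-neighborhood of $\Gamma$ therefore has volume at most $KLs^2$ for $\Lambda\eta\le s\le\Lambda$. The function
$$
\chi=\min\Bigl(1,\ \frac{\log^+(\Lambda/\dist(\cdot,\Gamma))}{\log(1/\eta)}\Bigr)
$$
equals $1$ near $\Gamma$. Summing over dyadic values of the distance, we bound the $1$-capacity of $\Gamma$:
$$
\operatorname{Cap}(\Gamma)\le\int\bigl(\chi^2+\tfrac12|\nabla\chi|^2\bigr)\le\frac{KL}{\log(1/\eta)} .
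$$
Let $\tau_\Gamma$ be the hitting time. The function $z\mapsto\MP_{0,z}[e^{-\tau_\Gamma}]$ is a version of the equilibrium potential \cite[Theorem 4.2.5]{FOT}, so its squared $L^2$ norm is at most $\operatorname{Cap}(\Gamma)$. The ball $B(v,\rho)$ misses $\Gamma\cup\pa\Oa$. By the Markov property at a time $t_0$, (F1) and the Cauchy--Schwarz inequality,
$$
\MP_{0,v}(\tau_\Gamma\le3)\le d\,t_0/\rho^2+Kt_0^{-d/4}\operatorname{Cap}(\Gamma)^{1/2}.
$$
The first term bounds the probability of leaving $B(v,\rho)$ before $t_0$. Choose $t_0$ small, and then $\eta$ small. This proves the claim.

Lemma~\ref{lem:basic} now gives $\mathcal V_\rho(\ga_k)\le KC_*\rho^2\,\RR_{\tau_k,X(\tau_k)}[G_{I_k}^2]+A\CE(\ga_k)$ on $B_k$. By Lemma~\ref{lem:master}, \eqref{eq:sumE} and~\eqref{eq:overlap},
$$
\Var(\overline F;U)\le(A+K\rho\,C_*)\,\RR[G^2].
$$
Fix $\rho\le\rho_0$ with $K\rho\le1/2$, and then $\eta$ as above. As before, $C_*\le A+C_*/2$, so $C_*\le2A$.
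\end{proof}

\subsection{Proofs of the main results}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The Poincar\'e inequality.} Cover $\overline D$ by finitely many balls of radius $R_0/2$ centered in $\overline D$, and let $e_i$ be the upward directions of their charts. Take a subordinate Lipschitz partition of unity $(\beta_i)$, and put $e(z)=\sum_i\beta_i(z)e_i$.

Let $z\in\overline D$ and $|v|\le20/H$, and let $s>0$ be small. The point $z+s(e(z)+v)$ is reached from $z$ by the successive moves $s\beta_i(z)(e_i+v)$. Each nonzero move leads from $\overline D$ into $D$. Hence, for a small $\eta\le r_0$, the constant curves $\psi_z=z+H\eta e(z)$ are guides on $Z=\overline D$, with $a=T$, $b=T+1$ and $\RR_{t,z}=\MP_{t,z}$.

Apply Lemma~\ref{lem:erase} with $\ga$ the trivial path at $(0,x)$, $\zeta=T$, and $C_0=C_2$ from Proposition~\ref{prop:corner}. If $F$ involves only times up to $T$, then $\Theta(X_{[0,T]})=F(X)$. Therefore $\Var(F)\le C_P\,\MP_x^T[G^2]$, with $C_P$ independent of $x$, $F$ and $\alpha$. Let $\alpha\to0$, and remove the normalization of $f$ by homogeneity. This is~\eqref{eq:poincare}.

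\smallskip
\textbf{The TCI inequality.} Let $\mu$ be the law of $(X(iT/n))_{1\le i\le n}$. Give $(\BR^d)^n$ the norm $\|v\|=\max_i|v_i|$, whose dual norm is $\|v\|_*=\sum_i|v_i|$. Since $\mu$ has a density, mollification extends~\eqref{eq:poincare} to Lipschitz functions $f$.

For a bounded Lipschitz $\varphi$, put $\varphi_t(v)=\inf_{v'}\{\varphi(v')+\|v-v'\|^2/(2t)\}$. This function is Lipschitz in $(t,v)$, and $\pa_t\varphi_t=-\frac12\|\nabla\varphi_t\|_*^2$ almost everywhere. Let $h$ be a bounded probability density with respect to $\mu$, and put
$$
h_t=(1-t)^2+\bigl(1-(1-t)^2\bigr)h,\qquad E_t=\mu\bigl[\|\nabla\varphi_t\|_*^2\bigr].
$$
For almost every $t\in(0,1)$, inequality~\eqref{eq:poincare} gives
$$
\frac{\md}{\md t}\,\mu[h_t\varphi_t]\le-\tfrac12(1-t)^2E_t+2(1-t)\sqrt{C_PE_t\Var_\mu(h)}\le2C_P\Var_\mu(h).
$$
Integrating in $t$ and using Kantorovich duality, we get $W_2^2(h\mu,\mu)\le4C_P\Var_\mu(h)$.

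Now let $h$ be any density. Its entropy is $\CH=\mu[\phi(h)]$, where $\phi(u)=u\log u-u+1$. We have $(u\wedge2-1)^2\le4\phi(u)$ and $(u-2)^+\le2\phi(u)$ for all $u\ge0$. Put $\varepsilon=\mu[(h-2)^+]\le2\CH$ and $\tilde h=h\wedge2+\varepsilon$. Then $\Var_\mu(\tilde h)\le4\CH$. The measures $h\mu$ and $\tilde h\mu$ have a common part of mass $1-\varepsilon$, so $W_2^2(h\mu,\tilde h\mu)\le\varepsilon(\diam D)^2$. By the triangle inequality,
$$
W_2^2(h\mu,\mu)\le2\bigl(16C_P+2(\diam D)^2\bigr)\CH=2C\CH .
$$

Finally, let $\MQ\ll\MP_x^T$. Passing to the values at the times $iT/n$ does not increase entropy. Couple these values optimally, and complete the two paths according to their conditional laws. The distance between the paths is at most their distance on the grid plus their two moduli of continuity at $T/n$. The moduli tend to $0$ in $L^2$, by bounded convergence. Thus $W_2^2(\MP_x^T,\MQ)\le2C\,\CH(\MQ\mid\MP_x^T)$.
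\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conc}]
The product law is in $T_2(C)$ by tensorization, and this gives the stated bound for Lipschitz functions; see \cite{GL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
We verify Assumption~\ref{asmp:main}. Since $D$ is bounded, it is enough to do so for small $r$. In this proof, constants may depend on $D$ and $\delta$.

\textbf{Proof of (a).} Let $S_i$ be the hypersurfaces, and let $S$ be the union of their pairwise intersections. It is a finite union of $C^1$ manifolds of dimension $d-2$. Let $z\in\overline D$ and let $s$ be small. If $B(z,2s)$ meets two of the $S_i$, then $\dist(z,S)\le Ks$, by transversality and compactness.

Suppose instead that it meets at most one. Let $\xi\in\pa D\cap B(z,s)$ and $u\le s$. Then $\pa D\cap B(\xi,u)$ lies in a slab of width $o(u)$ around the tangent plane at $\xi$, uniformly as $s\to0$. Each of the two remaining caps of $B(\xi,u)$ lies either in $D$ or outside $\overline D$. Both cases occur, since a Lipschitz domain has interior and exterior cones. So $B(z,s)$ is $\delta$-flat. Thus $\Sigma_s$ lies within $Ks$ of $S$, which gives the covering bound.

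\textbf{Proof of (b).} Take $M=1$ and $\delta_d=\delta(d,1)$. Then $\Sigma_s$ is empty for small $s$.

\textbf{Proof of (c).} Flatness depends only on the graph, so we may suppose that the boundary is locally the graph of a convex Lipschitz function $\varphi$ of $d-1$ variables. The measure $\Delta\varphi$ is nonnegative. By the divergence theorem, it gives mass at most $Kr^{d-2}$ to a ball of radius $r$.

Let $z'$ be the projection of $z$ to $\BR^{d-1}$. Subtract from $\varphi$ a supporting affine function at $z'$, and call the result $\tilde\varphi\ge0$. The mean $m(R)$ of $\tilde\varphi$ over the sphere of radius $R$ about $z'$ is convex in $R$, and $m(0)=0$. Hence
$$
m(R)\le Rm'(R+)\le KR^{3-d}\,\Delta\varphi(B(z',R)).
$$
By subharmonicity, $\tilde\varphi\le Km(8s)$ on $B(z',4s)$. By convexity, the Lipschitz constant of $\tilde\varphi$ on $B(z',2s)$ is then at most $Km(8s)/s$. If this is at most $\delta$, the ball $B(z,s)$ is $\delta$-flat. So $z\in\Sigma_s$ implies $\Delta\varphi(B(z',8s))\ge cs^{d-2}$.

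An $s$-separated subset of $\Sigma_s$ lies within $s$ of the graph, so the corresponding balls $B(z',8s)$ have bounded overlap. Such a subset therefore has at most $K(r/s)^{d-2}$ points in a ball of radius $r$. A maximal one provides the required cover.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} R. F. Bass and P. Hsu. Some potential theory for reflecting Brownian motion in H\"older and Lipschitz domains. \emph{Ann. Probab.} 19 (1991).

\bibitem{BGL} S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80 (2001).

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).

\bibitem{CTT} L.-J. Cheng, A. Thalmaier and J. Thompson. Functional inequalities on manifolds with non-convex boundary. arXiv:1711.04307.

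\bibitem{DLM} P. Diaconis, G. Lebeau and L. Michel. Geometric analysis for the Metropolis algorithm on Lipschitz domains. \emph{Invent. Math.} 185 (2011).

\bibitem{DS} P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1 (1991).

\bibitem{DGW} H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32 (2004).

\bibitem{FS} E. B. Fabes and D. W. Stroock. A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash. \emph{Arch. Rational Mech. Anal.} 96 (1986).

\bibitem{FU00} D. Feyel and A. S. \"Ust\"unel. The notion of convexity and concavity on Wiener space. \emph{J. Funct. Anal.} 176 (2000).

\bibitem{FU04} D. Feyel and A. S. \"Ust\"unel. Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space. \emph{Probab. Theory Related Fields} 128 (2004).

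\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter, 2011.

\bibitem{FT} M. Fukushima and M. Tomisaki. Construction and decomposition of reflecting diffusions on Lipschitz domains with H\"older cusps. \emph{Probab. Theory Related Fields} 106 (1996).

\bibitem{Gozlan} N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. \emph{Ann. Probab.} 37 (2009).

\bibitem{GL} N. Gozlan and C. L\'eonard. Transport inequalities. A survey. \emph{Markov Process. Related Fields} 16 (2010).

\bibitem{Grisvard} P. Grisvard. \emph{Singularities in Boundary Value Problems}. Masson and Springer, 1992.

\bibitem{Liu} Y. Liu. The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.} 25 (2020).

\bibitem{Loch} R. {\L}ochowski. On truncated variation of Brownian motion with drift. \emph{Bull. Pol. Acad. Sci. Math.} 56 (2008).

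\bibitem{LY} S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156 (1993).

\bibitem{Pal} S. Pal. Concentration for multidimensional diffusions and their boundary local times. \emph{Probab. Theory Related Fields} 154 (2012).

\bibitem{PS} S. Pal and A. Sarantsev. A note on transportation cost inequalities for diffusions with reflections. arXiv:1808.02164.

\bibitem{Stroock} D. W. Stroock. Diffusion semigroups corresponding to uniformly elliptic divergence form operators. \emph{S\'eminaire de Probabilit\'es XXII}, Lecture Notes in Math. 1321, Springer, 1988.

\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6 (1996).

\bibitem{Ustunel} A. S. \"Ust\"unel. Transportation cost inequalities for diffusions under uniform distance. arXiv:1009.5251.

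\bibitem{Wang} F.-Y. Wang. Transportation-cost inequalities on path space over manifolds with boundary. arXiv:0908.2891.

\end{thebibliography}

\end{document}
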